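\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Efficient estimators with unbiased fitted distributions]{Efficient estimators with unbiased fitted distributions in location-scale, elliptical and exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Cauchy distribution, the maximum likelihood estimator is efficient and the distribution which it fits is exactly unbiased.
We determine the models, in three classical classes, in which an efficient estimator can fit the distribution with bias $o(1/n)$.
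Here efficiency includes the convergence of the truncated mean-squared error to the Cram\'er-Rao bound.
Among regular location-scale families on the line and regular elliptical families, only the Cauchy families qualify.
A natural exponential family qualifies if and only if its support is finite and its maximum likelihood fit is a product of integer powers of frequencies of events with affine indicators.
In all these cases, the maximum likelihood fit is exactly unbiased.
If efficiency is relaxed to a nonsingular limiting covariance, the location-scale families which qualify are those of Pearson type IV, for which we find the least loss of efficiency, and the exponential families are those supported on an ellipsoid.
As an application, every hierarchical model for a contingency table has an exactly unbiased randomized fit with the parametric rate, and an efficient one exists only for the decomposable models.
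\end{abstract}

\maketitle

\section{Introduction}

Unbiasedness is normally lost as soon as an estimator is substituted into a nonlinear function.
In particular, if $T_n$ estimates the parameter of a model $(P_\theta)_\theta$, then the probabilities $P_{T_n}(B)$ usually have biases of order $1/n$, and a correction of $T_n$ which suits one event $B$ does not suit another.
Unbiased estimators of distributions have been studied since Kolmogorov \cite{Kolmogorov}, but in general they do not belong to the model.

The Cauchy distribution with parameter $\theta = \mu + \sigma i$ is an exception.
Akaoka, Okamura and Otobe \cite{AOO1} obtained closed-form unbiased estimators of $\theta$ as quasi-arithmetic means $Y_n$, with generators such as $\log(x+i)$ and $1/(x+i)$.
Their argument gives more.
For $t \ge 0$, $\exp(itY_n)$ is bounded and holomorphic in each observation on the upper-half plane, so its mean is $\exp(it\theta)$.
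This is the characteristic function of $P_\theta$.
Hence
\begin{equation}\label{exact-intro}
E_\theta\left[P_{Y_n}(B)\right] = P_\theta(B) \quad \textup{for every Borel set } B.
\end{equation}
These estimators are not efficient.
In \cite{AOO2}, the same authors showed that the mean-squared errors of the associated one-step estimators attain the Cram\'er-Rao bound, and noted that unbiasedness may be lost in this step.
The maximum likelihood estimator (MLE) is efficient and, by McCullagh \cite{McCullagh}, satisfies \eqref{exact-intro}.

In this paper we ask in which models these two properties can be combined.
We allow arbitrary randomized estimators, and we require only that the bias of the fitted distribution is $o(1/n)$.
Efficiency is understood as in \cite[Theorem 4.2]{AOO2}, with truncated second moments.
We give the complete answer in three classes.
\begin{enumerate}
\item Among regular location-scale families on $\R$, only the Cauchy family qualifies.
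\item Among regular elliptical families on $\R^d$, only the multivariate Cauchy family qualifies.
\item A natural exponential family qualifies if and only if its support is finite and its MLE is given by the product formula \eqref{closed} below.
\end{enumerate}
In each class, the asymptotic hypothesis on one unspecified estimator forces the fit of the MLE to be exactly unbiased.
The third assertion is our main result.
It shows that in exponential families the remaining property sought in \cite{AOO1, AOO2}, a closed form, is a consequence of the other two.
We also determine the location-scale and exponential families which qualify when the limiting covariance is only required to be nonsingular.

Knight \cite{Knight} characterized the Cauchy family by its projective invariance.
We assume no such invariance, and no equivariance of the estimator.
For decomposable contingency tables, the closed form of the MLE and the exact distribution of the margins are classical; see Sundberg \cite{Sundberg} and Lauritzen \cite{Lauritzen}.
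Models with a rational MLE were described by Huh \cite{Huh} and Duarte-Marigliano-Sturmfels \cite{DMS}.
Geiger-Meek-Sturmfels \cite{GMS} showed that a discrete undirected graphical model has a rational MLE if and only if it is decomposable.
Portnoy \cite{Portnoy} compared the MLE with the best unbiased estimator asymptotically, and Mano-Takayama \cite{MT} considered their exact coincidence in log-affine models in connection with direct sampling.
The distribution unbiasedness of Vos-Wu \cite{VW} is a different notion, which is defined by a Kullback-Leibler projection and holds for the MLE in general exponential families.
To our knowledge, the necessity assertions in (1)--(3) are new.

Section 2 derives an elliptic equation which the model has to satisfy.
Section 3 treats location-scale and elliptical families, and Section 4 treats exponential families.
Section 5 applies the results to contingency tables.
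All proofs are collected in Section 6.

\subsection{Framework}

Let $(P_\theta)_{\theta \in \Theta}$ be a family of distributions on $\R^d$, where $\Theta \subset \R^q$ is open.
Let $X_1, X_2, \dots$ be independent with distribution $P_\theta$.
We call the family {\it regular} if it is differentiable in quadratic mean and its Fisher information matrix $I(\theta)$ is nonsingular.

An estimator $T_n$ is a function of $X_1, \dots, X_n$ and possibly of an independent randomization.
Its {\it fit} is $\hat P_n := P_{T_n}$.
In order to include boundary values of the MLE, we also allow an estimator to report a distribution $\hat P_n$ outside the model.
On that event we let $|T_n - \theta| := +\infty$.

We say that $(T_n)_n$ {\it has covariance $V$ at $\theta$} if, under $P_\theta$,
\begin{equation}\label{cov}
\sqrt n (T_n - \theta) \Rightarrow N(0, V), \qquad n E_\theta\left[\min\{|T_n - \theta|^2, 1\}\right] \to \tr V.
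\end{equation}
Given the first condition, the second is equivalent to the uniform integrability of $n \min\{|T_n - \theta|^2, 1\}$.
It holds if $n E_\theta[|T_n - \theta|^2] \to \tr V$.
It implies that $P_\theta(|T_n - \theta| > \delta) = o(1/n)$ for every $\delta > 0$.
Hence \eqref{cov} is preserved by smooth changes of the parameter, with the usual transformation of $V$.
We call $(T_n)_n$ {\it efficient at $\theta$} if \eqref{cov} holds with $V = I(\theta)^{-1}$.

The fit is {\it exactly unbiased} if $E_\theta[\hat P_n(B)] = P_\theta(B)$ for every $\theta$ and every Borel set $B$.
It is {\it first-order unbiased at $\theta$} if
\begin{equation}\label{first}
E_\theta\left[\int \phi \, d\hat P_n\right] = \int \phi \, dP_\theta + o(1/n) \quad \textup{for every } \phi \in C_c^\infty(\R^d).
\end{equation}
No uniformity in $\phi$ or $\theta$ is required.

\section{An elliptic equation for the model}

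Let $u_\phi(t) := \int \phi \, dP_t$.
We assume that $u_\phi$ is of class $C^2$ on $\Theta$ for every $\phi \in C_c^\infty(\R^d)$.
This is automatic for all families considered below.

\begin{Prop}\label{pde}
Suppose that $(T_n)_n$ has covariance $V$ at $\theta$ and that its fit is first-order unbiased at $\theta$.
Then there exists $b \in \R^q$ such that
\begin{equation}\label{elliptic}
\tr\left(V \nabla^2 u_\phi(\theta)\right) + b \cdot \nabla u_\phi(\theta) = 0 \quad \textup{for every } \phi \in C_c^\infty(\R^d).
\end{equation}
\end{Prop}

This is a simple consequence of Taylor's formula.
For $V = I(\theta)^{-1}$, it says that the mixture mean curvature of the model vanishes.
That curvature appears in Komaki's work \cite{Komaki} on the improvement of plug-in densities.
For the Cauchy family, \eqref{elliptic} is the Laplace equation in \cite{McCullagh}.
In the efficient case the coefficient $V$ depends on the unknown model, so the equation is nonlinear.
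Our task is to solve it.

\section{Unbiased fitting of location-scale and elliptical families}

Let $X$ have an arbitrary distribution $F$ on $\R$.
The location-scale family of $F$ consists of the distributions $P_\theta$ of $\mu + \sigma X$, where $\theta = \mu + \sigma i$ ranges over the upper-half plane $\mathbb H$.
We identify $\mathbb C$ with $\R^2$.
We say that $F$ is of {\it Pearson type IV} if, up to location and scale, it has the density
\begin{equation}\label{pearson}
f(x) = c_{\nu, \kappa} (1 + x^2)^{-(\nu+1)/2} \exp(\kappa \arctan x), \qquad \nu > 0, \ \kappa \in \R.
\end{equation}
The case $\kappa = 0$ is Student's distribution, and $(\nu, \kappa) = (1, 0)$ is the Cauchy distribution.
These densities are known as stationary densities of Pearson diffusions \cite{FS} and as hitting densities of diffusions on $\mathbb H$ \cite{BCFY}.

\begin{Thm}\label{PIV}
The following are equivalent for the location-scale family of $F$.
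\begin{enumerate}
\item[(a)] At some $\theta$, some sequence of estimators has a nonsingular covariance and a first-order unbiased fit.
\item[(b)] $F$ is of Pearson type IV.
\end{enumerate}
If $F$ has the density \eqref{pearson}, then the covariance in \textup{(a)} is a multiple of the identity matrix.
\end{Thm}

For the density \eqref{pearson}, we denote the density of $P_\theta$ by $p(x; \theta)$, and let
\[ \rho := \sqrt{\frac{(\nu-1)^2 + \kappa^2}{(\nu+3)^2 + \kappa^2}} \in [0, 1), \qquad \lambda := \frac{2}{\nu(1-\rho)}. \]

\begin{Thm}[The cost of an unbiased fit]\label{cost}
Let $F$ have the density \eqref{pearson}.
\begin{enumerate}
\item[(i)] If $(T_n)_n$ has a covariance $V(\theta)$ and a first-order unbiased fit at every $\theta$, then, for almost every $\theta$,
\[ \tr V(\theta) \ge 2\lambda\sigma^2 = (1 + \rho) \tr I(\theta)^{-1}. \]
\item[(ii)] There are randomized estimators $T_n$ with values in $\mathbb H$ which have covariance $\lambda \sigma^2 \Id$ at every $\theta$ and satisfy
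\begin{equation}\label{relative}
\sup_{\theta \in \mathbb H, \ x \in \R} \left| \frac{E_\theta[p(x; T_n)]}{p(x; \theta)} - 1 \right| = o(1/n).
\end{equation}
\item[(iii)] For large $n$, the fit in \textup{(ii)} can be made exactly unbiased by a modification on an event of probability $o(1/n)$. On this event, finitely many further observations are drawn and a point mass is reported.
\end{enumerate}
\end{Thm}

We do not know whether the further observations in (iii) can be avoided when $\rho > 0$.

Now let $X$ have a spherically symmetric density on $\R^d$.
Its {\it elliptical family} consists of the distributions of $\mu + \Sigma^{1/2} X$, where $\mu \in \R^d$ and the positive definite matrix $\Sigma$ are both unknown.
The $d$-dimensional Cauchy family is the elliptical family of the density proportional to $(1 + |x|^2)^{-(d+1)/2}$.

\begin{Thm}[Characterization of the Cauchy families]\label{cauchy}
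Consider a regular location-scale family on $\R$, in which case $d = 1$, or a regular elliptical family on $\R^d$.
The following are equivalent.
\begin{enumerate}
\item[(a)] At some $\theta$, some sequence of estimators is efficient and has a first-order unbiased fit.
\item[(b)] The family is the $d$-dimensional Cauchy family.
\item[(c)] The MLE is efficient at every $\theta$, and its fit is exactly unbiased for every $n \ge d+2$.
\end{enumerate}
\end{Thm}

The exact unbiasedness in (c) follows from the equivariance argument which \cite{McCullagh} uses for $d = 1$.
The new implication is that (a) implies (b).

\section{Unbiased fitting of exponential families}

Let $\Lambda$ be a measure on $\R^d$ whose support $\X$ is not contained in an affine hyperplane.
Let $\Theta$ be the interior of the set where $\psi(\theta) := \log \int e^{\theta \cdot x} \Lambda(dx)$ is finite, and assume that $\Theta$ is not empty.
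We consider the natural exponential family
\[ P_\theta(dx) := \exp(\theta \cdot x - \psi(\theta)) \Lambda(dx), \qquad \theta \in \Theta. \]
We denote its mean by $m$ and its covariance matrix by $\Sigma$.
Thus $I(\theta) = \Sigma$.
A function is {\it affine on $\X$} if it agrees on $\X$ with an affine function.
An {\it ellipsoid} is a surface $\{x : (x-c)^\top A (x-c) = 1\}$ with $A$ positive definite.

\begin{Thm}\label{ellipsoid}
\begin{enumerate}
\item[(i)] If, at some $\theta$, some sequence of estimators has a nonsingular covariance and a first-order unbiased fit, then $\X$ lies on an ellipsoid.
\item[(ii)] If $\X$ lies on an ellipsoid, then some sequence of randomized estimators has these two properties at every $\theta$.
\item[(iii)] If in addition $\X \subset \mathbb Z^d$, then the fit in \textup{(ii)} can be chosen exactly unbiased for every $n \ge 1$, with values in the closure of the family.
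\end{enumerate}
\end{Thm}

This excludes, for example, the normal, gamma and Poisson families.

If $\X$ is finite, then the fit of the MLE is, as usual, the unique distribution in the closure of the family whose mean is the sample mean $\overline X_n$; see \cite[Chapter 9]{BN}.
We can now state our main result.

\begin{Thm}[Efficiency and unbiasedness force a closed form]\label{main}
The following are equivalent for a natural exponential family.
\begin{enumerate}
\item[(a)] Some sequence of estimators is efficient and has a first-order unbiased fit at every point of a non-empty open subset of $\Theta$.
\item[(b)] For every $\theta \in \Theta$, the function $(x-m)^\top \Sigma^{-1} (x-m)$ is affine on $\X$.
\item[(c)] $\X$ is finite, and there are a collection $\B$ of non-empty subsets of $\X$ whose indicators are affine on $\X$, and integers $(k_B)_{B \in \B}$ with $\sum_{B} k_B 1_B = 1$, such that
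\begin{equation}\label{product}
P_\theta(\{x\}) = \prod_{B \in \B : \, x \in B} P_\theta(B)^{k_B}, \qquad \theta \in \Theta, \ x \in \X.
\end{equation}
\item[(d)] $\X$ is finite, and the fit of the MLE is exactly unbiased for every $n \ge 1$.
\end{enumerate}
In this case, if $N_B$ is the number of observations in $B$, then the fit of the MLE is
\begin{equation}\label{closed}
\hat P_n(\{x\}) = \frac1n \prod_{B \in \B : \, x \in B} N_B^{k_B},
\end{equation}
where the product is read as $0$ if one of the counts in it vanishes.
\end{Thm}

No discreteness is assumed in (a) or (b).
The key to the proof is that, after a Legendre transformation, (b) yields a {\it linear} system of partial differential equations with constant coefficients.
The characteristic directions of this system are the indicators which are affine on $\X$.

\begin{Rem}
By \eqref{closed}, these families have a rational MLE.
The converse is false.
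The binomial family with two trials has a rational MLE, but $\{0, 1, 2\}$ does not lie on an ellipsoid in $\R$.
\end{Rem}

\section{Parameter estimation for contingency tables}

Consider finitely many variables, each with finitely many levels and at least two.
Let $\Delta$ be a collection of sets of variables which contains all singletons and is closed under taking subsets.
The {\it hierarchical model} of $\Delta$ consists of the positive distributions $p$ on the table such that $\log p(x)$ is a sum of functions of the subvectors $x_D$, $D \in \Delta$.
It is {\it decomposable} if $\Delta$ is the collection of the complete subsets of a chordal graph.

Choose indicators of marginal cells which, together with the constant $1$, form a basis of the space of such sums.
They identify the model with a natural exponential family with $\X \subset \{0, 1\}^d$.

\begin{Thm}\label{tables}
\begin{enumerate}
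\item[(i)] Every hierarchical model has randomized estimators which have a nonsingular covariance at every $\theta$, and whose fit lies in the closure of the model and is exactly unbiased for every $n \ge 1$.
\item[(ii)] A hierarchical model satisfies the conditions of Theorem \ref{main} if and only if it is decomposable.
\end{enumerate}
\end{Thm}

Thus, in a non-decomposable model, no bias correction of the MLE which keeps the fit in the model and preserves efficiency removes the bias of order $1/n$ from all cell probabilities.

\begin{Rem}
Our results also separate the two standard models for circular data.
The circular Cauchy family is a M\"obius image of the Cauchy family, so its MLE is efficient and has an exactly unbiased fit for $n \ge 3$.
The von Mises family has a first-order unbiased fit by Theorem \ref{ellipsoid}, but by Theorem \ref{main} such a fit cannot be efficient on an open set of parameters.
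\end{Rem}

\section{Proofs}

\subsection{Proof of the assertion in Section 2}

\begin{proof}[Proof of Proposition \ref{pde}]
Take $\delta \in (0, 1)$ such that the closed ball of radius $\delta$ around $\theta$ lies in $\Theta$.
Let $h_n := T_n - \theta$ if $|T_n - \theta| \le \delta$, and $h_n := 0$ otherwise.
By Taylor's formula and the boundedness of $\phi$,
\[ \int \phi \, d\hat P_n - u_\phi(\theta) = h_n \cdot \nabla u_\phi(\theta) + \frac12 h_n^\top \nabla^2 u_\phi(\theta) h_n + R_n \min\{|T_n - \theta|^2, 1\}, \]
where $R_n$ is uniformly bounded and tends to $0$ in probability.
By \eqref{cov} and uniform integrability,
\begin{equation}\label{taylor}
n \left( E_\theta\left[\int \phi \, d\hat P_n\right] - u_\phi(\theta) \right) = n E_\theta[h_n] \cdot \nabla u_\phi(\theta) + \frac12 \tr\left(V \nabla^2 u_\phi(\theta)\right) + o(1).
\end{equation}
By \eqref{first}, the linear functional $\phi \mapsto \tr(V \nabla^2 u_\phi(\theta))$ vanishes on the kernel of the linear map $\phi \mapsto \nabla u_\phi(\theta)$.
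Hence it factors through this map, which is \eqref{elliptic}.
\end{proof}

\subsection{Proofs of assertions in Section 3}

\begin{Lem}\label{ode}
Let $F$ be a finite measure on $J = (x_0, \infty)$, where $x_0 \ge -\infty$.
Let $Q$ be a polynomial of degree at most two which is positive on $J$, and let $\ell$ be affine.
If $\int (Q\phi'' + \ell\phi') \, dF = 0$ for every $\phi \in C_c^\infty(J)$, then $F$ has a smooth density $f$ and $(Qf)' = \ell f$.
\end{Lem}

\begin{proof}
In the sense of distributions, $(QF)' - \ell F$ is a constant $C$.
This is a nonsingular linear ordinary differential equation with smooth coefficients, so $F$ has a smooth density.
Take $\chi \in C_c^\infty((1, 2))$ with $\int \chi = 1$.
For large $R$, testing against $R^{-1} \chi(x/R)$ gives
\[ C = -\int \left( R^{-2} \chi'(x/R) Q(x) + R^{-1} \chi(x/R) \ell(x) \right) F(dx) = O\left(F([R, 2R])\right). \]
Letting $R \to \infty$, we obtain $C = 0$.
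\end{proof}

\begin{proof}[Proof of Theorem \ref{PIV}]
The implication from (b) to (a) is contained in Theorem \ref{cost} (ii), which is proved below.
Assume (a).
By an affine transformation of the data, we may assume that $\theta = i$.
Since $u_\phi(\mu, \sigma) = E[\phi(\mu + \sigma X)]$, \eqref{elliptic} becomes
\[ E\left[Q(X) \phi''(X) + \ell(X) \phi'(X)\right] = 0, \qquad Q(x) := V_{11} + 2V_{12} x + V_{22} x^2, \]
with $\ell$ affine.
Since $V$ is positive definite, $Q$ is a quadratic without real roots.
By Lemma \ref{ode}, $F$ has a positive density with $f'/f = (\ell - Q')/Q$.
An affine change of $x$ makes $Q$ proportional to $1 + x^2$.
Then $f$ has the form \eqref{pearson}, where $\nu > 0$ by integrability.

If $f$ is given by \eqref{pearson}, then
\begin{equation}\label{logder}
\frac{f'(x)}{f(x)} = \frac{\kappa - (\nu+1)x}{1 + x^2}
\end{equation}
has poles at $\pm i$.
Hence $Q$ is proportional to $1 + x^2$, that is, $V$ is a multiple of $\Id$.
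\end{proof}

\begin{Lem}\label{fisher}
For the density \eqref{pearson}, the eigenvalues of $\sigma^2 I(\theta)$ are $\nu(1 \pm \rho)/2$.
\end{Lem}

\begin{proof}
We may assume that $\theta = i$.
The scores are $s_\mu = -f'/f$ and $s_\sigma = x s_\mu - 1$.
Let $\gamma := \nu + 1 + \kappa i$ and $W := i/(x - i)$.
By \eqref{logder},
\[ S := s_\sigma + i s_\mu = \nu + \gamma W, \qquad Sf = -((x+i)f)'. \]
Since $E[S] = 0$, we have $E[W] = -\nu/\gamma$.
Since $|W|^2 = -\operatorname{Re} W$, we obtain $E[|S|^2] = |\gamma|^2 E[|W|^2] - \nu^2 = \nu$.
Integration by parts gives $E[SW] = E[(X+i)W'] = -E[W + 2W^2]$.
Therefore
\[ E[W^2] = \frac{\nu(\nu+1)}{\gamma(\gamma+2)}, \qquad E[S^2] = \gamma^2 E[W^2] - \nu^2 = \nu \, \frac{1 - \nu + \kappa i}{\nu + 3 + \kappa i}. \]
The eigenvalues in question are $(E[|S|^2] \pm |E[S^2]|)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}]
(i) In a regular family, if $\sqrt n (T_n - \theta)$ converges in distribution under every $\theta$, then for almost every $\theta$ the limit has $N(0, I(\theta)^{-1})$ as a convolution factor \cite[Theorem 8.9]{vdV}.
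Hence $V(\theta) \ge I(\theta)^{-1}$ almost everywhere.
At such points $V(\theta)$ is a multiple of $\Id$ by Theorem \ref{PIV}.
The assertion follows from Lemma \ref{fisher}.

(ii) Our estimator will be equivariant under changes of location and scale, so we compute under $\theta = i$.
Let $Y_n = \hat\mu + \hat\sigma i$ be the parameter whose lower and upper quartiles are those of the sample.
By Hoeffding's inequality,
\begin{equation}\label{subgauss}
P(|Y_n - i| > \epsilon) \le C \exp(-cn\epsilon^2), \qquad 0 < \epsilon \le 1/2.
\end{equation}
A sample quartile exceeds $y$ in absolute value with probability at most $2^n P(|X_1| > y)^{n/4}$, and $P(|X_1| > y) = O(y^{-\nu})$.
For small $\epsilon$, the two sample quartiles differ by less than $\epsilon$ with probability at most $n 2^n (\epsilon \sup f)^{n/2 - 1}$.
Hence each moment of $|Y_n|$ and of $1/\hat\sigma$ is bounded as $n \to \infty$.

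Let $s := (s_\mu, s_\sigma)^\top$, and define the one-step estimator by
\[ Z_n := Y_n + \frac{\hat\sigma}{n} I(i)^{-1} \sum_{j=1}^n s\left( \frac{X_j - \hat\mu}{\hat\sigma} \right). \]
On $\{|\mu + \sigma i - i| \le 1/2\}$, the function $s((x-\mu)/\sigma)$ and its derivatives of order at most two in $(\mu, \sigma)$ are bounded uniformly in $x$.
Hence $\sqrt n (Z_n - i) \Rightarrow N(0, I(i)^{-1})$.
Moreover, on $A_n := \{|Y_n - i| \le 1/2\}$,
\[ |Z_n - i| \le C|Y_n - i| + C\left| \frac1n \sum_{j=1}^n s(X_j) \right|. \]
By \eqref{subgauss}, all moments of $\sqrt n (Z_n - i) 1_{A_n}$ are bounded.

By Lemma \ref{fisher}, we can take an independent vector $\xi$ with distribution $N(0, \lambda\Id - I(i)^{-1})$.
Let $T_n' := Z_n + \hat\sigma (n^{-1/2} \xi + c_n)$, where the constant $c_n \in \R^2$ is determined by
\[ E\left[(T_n' - i) 1_{A_n}\right] = \frac{\lambda}{2n} (\kappa, 1 - \nu)^\top. \]
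Since $\sqrt n E[(Z_n - i) 1_{A_n}] \to 0$, we have $c_n = o(n^{-1/2})$.
Let $T_n := T_n'$ if $|T_n' - Y_n| \le \hat\sigma/2$, and $T_n := Y_n$ otherwise.
The complement of $D_n := \{|T_n' - i| \le 1/10, \ |Y_n - i| \le 1/10\}$ has probability $O(n^{-k})$ for every $k$, and $T_n = T_n'$ on $D_n$.
Thus $(T_n)_n$ has covariance $\lambda\Id$ at $i$.

Let $r(t, x) := p(x; t)/f(x)$.
This function extends continuously to $\mathbb H \times [-\infty, \infty]$.
Its derivatives of order at most three in $t$ are bounded for $|t - i| \le 1/10$, uniformly in $x$.
Since $(1 + x^2)/|x - t|^2 \le (1 + |t|^2)/(\operatorname{Im} t)^2$, we have
\[ r(t, x) \le C (1 + |t|^2)^{(\nu+1)/2} / \operatorname{Im} t. \]
By this, the bound $|T_n - Y_n| \le \hat\sigma/2$, the moment bounds for $Y_n$ and the Cauchy-Schwarz inequality, $E[\sup_x r(T_n, x) 1_{D_n^c}] = o(1/n)$.
Taylor's formula on $D_n$ now gives, uniformly in $x$,
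\[ E[r(T_n, x)] = 1 + \frac{\lambda}{2n} \left( \partial_\mu^2 + \partial_\sigma^2 + \kappa \partial_\mu + (1 - \nu) \partial_\sigma \right) r(i, x) + o(1/n). \]
The integral of $(\partial_\mu^2 + \partial_\sigma^2 + \kappa \partial_\mu + (1 - \nu) \partial_\sigma) r(i, x)$ against $\phi f$ is
\[ E\left[(1 + X^2) \phi''(X) + (\kappa + (1 - \nu) X) \phi'(X)\right], \]
which vanishes for every $\phi \in C_c^\infty(\R)$ by \eqref{logder}.
So the term of order $1/n$ is zero, and \eqref{relative} follows.

(iii) We use the method of Keane-O'Brien \cite{KO}.
Let $\bar r_n(x) := E[r(T_n, x)]$ under $\theta = i$, and $\eta := \sup_x |\bar r_n(x) - 1| + n^{-2} = o(1/n)$.
For large $n$, the function
\[ a := \frac{1 - (1 - 2\eta) \bar r_n}{4\eta} \]
is continuous on $[-\infty, \infty]$ and takes values in $[1/4, 3/4]$, and $2af$ is a density.
With probability $1 - 2\eta$, we report $P_{T_n}$.
Otherwise we draw new observations $y$ until one is accepted, each with probability $a((y - \mu)/\sigma)$, and report the point mass at the accepted one.
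This fit is exactly unbiased, because $(1 - 2\eta) \bar r_n f + 2\eta \cdot 2af = f$.

It remains to carry out the acceptance without knowing $\theta$.
Let $a_0 := a$.
Given a continuous function $a_j$ on $[-\infty, \infty]$, choose $n_j$ so large that
\[ \pi_j(x) := E_i\left[ a_j\left( \frac{x - \operatorname{Re} Y_{n_j}}{\operatorname{Im} Y_{n_j}} \right) \right] \]
satisfies $\sup |\pi_j - a_j| \le 2^{-j-3}$, and let $a_{j+1} := 2a_j - \pi_j$.
This is possible by the compactness of $[-\infty, \infty]$ and the consistency of $Y_n$.
All $a_j$ are continuous with values in $[0, 1]$, and $a = \sum_{j \ge 0} 2^{-j-1} \pi_j$.
To decide on $y$, draw $j$ with probability $2^{-j-1}$, compute $Y_{n_j}$ from $n_j$ new observations, and accept with probability $a_j((y - \operatorname{Re} Y_{n_j})/\operatorname{Im} Y_{n_j})$.
By equivariance, the total probability of acceptance is $a((y - \mu)/\sigma)$.
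\end{proof}

\begin{proof}[Proof of Theorem \ref{cauchy}]
It is clear that (c) implies (a).

Assume (a) for a location-scale family.
Replacing $F$ by an affine image amounts to a linear change of the parameter.
So, by Theorem \ref{PIV}, we may assume that $F$ has the density \eqref{pearson}, and then $I(\theta)$ is a multiple of $\Id$.
By Lemma \ref{fisher}, $\rho = 0$.
This means that $\nu = 1$ and $\kappa = 0$.

Assume (a) for an elliptical family.
We may assume that it holds at $\mu = 0$ and $\Sigma = \Id$.
We use the parameter $(\mu, M)$, where $\Sigma^{1/2} = \Id + M$ and $M$ is symmetric.
Let $(\tilde\mu, \tilde M)$ be a centered normal vector whose covariance is the inverse Fisher information.
Its distribution is invariant under $(\mu, M) \mapsto (O\mu, OMO^\top)$ for every orthogonal $O$.
Hence $\tilde\mu$ and $\tilde M$ are uncorrelated, $\operatorname{Cov}(\tilde\mu) = a\Id$ with $a > 0$, and $A(x) := \operatorname{Cov}(\tilde\mu + \tilde M x)$ satisfies
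\[ x^\top A(x) x = |x|^2 (a + c|x|^2), \qquad \tr A(x) = da + c'|x|^2, \]
where $c := \operatorname{Var}(\tilde M_{11}) > 0$ and $c'$ is a constant.

We apply \eqref{elliptic} to $\phi(x) = g(|x|^2)$, and let $R := |X|^2$.
The second-order term is $E[\tr(A(X) \nabla^2 \phi(X))]$.
By symmetry, the first-order term is a fixed multiple of $E[R g'(R)]$.
Hence, for a constant $c''$,
\[ E\left[ 2R(a + cR) g''(R) + (da + c''R) g'(R) \right] = 0, \qquad g \in C_c^\infty((0, \infty)). \]
By Lemma \ref{ode}, the density of $R$ is proportional to $r^{d/2 - 1} (a + cr)^{-N/2}$, where $N = \nu + d$ for some $\nu > 0$.
Multiplying $X$ by $t > 0$ multiplies $a$ by $t^2$ and does not change $c$.
So we may assume that $a = c$ and that the density of $X$ is proportional to $(1 + |x|^2)^{-N/2}$.

We compute $a$ and $c$ for this density.
Let $U := X/\sqrt{1 + R}$.
The scores in the directions $\mu$ and $M$ are $N \mu \cdot U/\sqrt{1 + R}$ and $N U^\top M U - \tr M$.
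The vector $(U_1^2, \dots, U_d^2, 1/(1+R))$ has the Dirichlet distribution with parameters $(1/2, \dots, 1/2, \nu/2)$.
Hence the Fisher information is the quadratic form
\[ \frac{N\nu}{N+2} |\mu|^2 + \frac{2}{N+2} \left( N \tr(M^2) - (\tr M)^2 \right). \]
Inverting it, we obtain
\[ a = \frac{N+2}{N\nu}, \qquad c = \frac{N+2}{2N} \left( 1 + \frac1\nu \right). \]
Thus $a = c$ gives $\nu = 1$, which is (b).

Assume (b).
We identify $x \in \R^d$ with the line through $(x, 1)$.
Then the family consists of the images under $GL_{d+1}(\R)$ of the uniform distribution on the projective space.
Their densities with respect to the uniform distribution are $(v^\top e^Z v)^{-(d+1)/2}$, where $v$ is a unit vector on the line and $Z$ is symmetric with trace zero.
For $n \ge d+2$, the MLE exists and is unique almost surely \cite{KT, AMR}.
Hence it is equivariant under $GL_{d+1}(\R)$, and it suffices to consider $Z = 0$.
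The mean of the fit is then invariant under the orthogonal group.
So it is uniform, which proves the exact unbiasedness.

The MLE $\hat Z$ minimizes $L_n(Z) := n^{-1} \sum_j \log(v_j^\top e^Z v_j)$.
This function is convex on each line through $0$, and its derivatives of order at most three are uniformly bounded on $\{|Z| \le 1\}$.
The gradient $g_n := \nabla L_n(0)$ has mean zero, and $\nabla^2 L_n(0)$ has a positive definite mean.
By Hoeffding's inequality, there are $\epsilon, r_0 > 0$ such that, outside an event of exponentially small probability, $|g_n| < \epsilon r_0$ and
\[ L_n(Z) - L_n(0) \ge -|g_n| |Z| + \epsilon |Z|^2, \qquad |Z| \le r_0. \]
Convexity on lines then gives $|\hat Z| \le |g_n|/\epsilon$.
Hence $n \min\{|\hat Z|^2, 1\}$ is uniformly integrable.
Taylor's formula for the likelihood equation gives the efficient normal limit.
This proves (c).
\end{proof}

\subsection{Proofs of assertions in Section 4}

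For an exponential family,
\[ \nabla u_\phi = \int \phi(x) (x - m) \, dP_\theta, \qquad \nabla^2 u_\phi = \int \phi(x) \left( (x-m)(x-m)^\top - \Sigma \right) dP_\theta. \]
Therefore \eqref{elliptic} implies that
\begin{equation}\label{quadric}
(x - m)^\top V (x - m) \textup{ is affine on } \X.
\end{equation}
If $\X$ is bounded, then $\Theta = \R^d$, and $\theta \mapsto m$ is an analytic diffeomorphism onto the interior $\mathcal M$ of the convex hull of $\X$ \cite[Chapter 9]{BN}.

\begin{proof}[Proof of Theorem \ref{ellipsoid}]
Assertion (i) follows from \eqref{quadric}.

(ii) Take a positive definite $A$ such that $x^\top A x$ is affine on $\X$.
We use $m \in \mathcal M$ as the parameter, and write $p_m$ for the density with respect to $\Lambda$.
Let $\tau(m)$ be the least number such that $\tau A \ge \Sigma^{-1}$.
Then $V(m) := \tau \Sigma A \Sigma$ is continuous, and $V(m) \ge \Sigma$.
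By the chain rule,
\begin{equation}\label{hess}
\nabla_m^2 p_m(x) / p_m(x) = \Sigma^{-1} (x-m)(x-m)^\top \Sigma^{-1} + (\textup{affine in } x).
\end{equation}
Hence $\tr(V \nabla_m^2 p_m)/p_m$ is affine on $\X$.
It is orthogonal to all affine functions in $L^2(P_m)$, because their expectations are affine in $m$.
So it is zero.

Let $T_n := \overline X_n + n^{-1/2} \xi$, where, given the sample, $\xi$ is centered normal with covariance $V(\overline X_n) - \Sigma(\overline X_n)$.
If $\overline X_n$ or this value is not in $\mathcal M$, we let $T_n$ be a fixed point of $\mathcal M$.
By Hoeffding's inequality and the normal tail bound, $(T_n)_n$ has covariance $V(m)$, and $E[h_n] = o(1/n)$ in \eqref{taylor}.
Thus the fit is first-order unbiased.

(iii) Now $\X$ is finite.
After an affine change of coordinates, we may assume that $\X \subset \mathbb Z^d$ and that the differences of its points generate $\mathbb Z^d$.
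We write $p_m(x) := P_m(\{x\})$.
Let $M_n$ be the conditional distribution of $X_1$ given $\overline X_n = m$.
It does not depend on the parameter, and it is exactly unbiased.
Let $Q_n$ be the conditional mean, given $\overline X_n = m$, of the fit in (ii).
In the following estimates, $m$ ranges over the possible values of $\overline X_n$ in a compact subset of $\mathcal M$, and the errors are uniform.

Let $\chi(t) := \int e^{it \cdot (x-m)} dP_m$.
By Fourier inversion on $[-\pi, \pi]^d$,
\[ \frac{M_n(x)}{p_m(x)} = \int e^{it \cdot (x-m)} \omega_n(dt), \qquad \omega_n(dt) := \frac{\chi(t)^{n-1} dt}{\int \chi(t')^n dt'}. \]
On this cube $|\chi(t)| \le e^{-c|t|^2}$, and $\chi(t/\sqrt n)^n \to \exp(-t^\top \Sigma t/2)$.
Hence
\[ \int t t^\top \omega_n(dt) = n^{-1} \Sigma^{-1} + o(1/n), \qquad \int |t|^3 |\omega_n|(dt) = O(n^{-3/2}). \]
Therefore
\[ \frac{M_n(x)}{p_m(x)} = -\frac{1}{2n} (x-m)^\top \Sigma^{-1} (x-m) + (\textup{affine in } x) + o(1/n). \]
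On the other hand, $Q_n = p_m + (2n)^{-1} \tr((V - \Sigma) \nabla_m^2 p_m) + o(1/n)$.
By \eqref{hess} and the choice of $V$, $Q_n/p_m$ has an expansion of the same form as $M_n/p_m$.
So $(M_n - Q_n)/p_m$ is affine up to $o(1/n)$.
Both $M_n$ and $Q_n$ have mass $1$, and their means are $m$ and $m + o(1/n)$.
Hence the projection of $(M_n - Q_n)/p_m$ on the affine functions is $o(1/n)$.
We conclude that $M_n - Q_n = o(1/n)$.

For every value of $\overline X_n$, let $\epsilon_n := \max_x (1 - M_n(x)/Q_n(x)) \in [0, 1]$.
With probability $1 - \epsilon_n$, we report the fit in (ii).
Otherwise we report the point mass at a point drawn from $(M_n - (1 - \epsilon_n) Q_n)/\epsilon_n$.
This point mass lies in the closure of the family, because each point of an ellipsoid is exposed.
The conditional mean of the new fit is $M_n$, so it is exactly unbiased.
Since $E[\epsilon_n] = o(1/n)$, the covariance is unchanged.
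\end{proof}

For the proof of Theorem \ref{main}, we use homogeneous coordinates.
Assume that $\X$ is bounded.
Let $r := d + 1$ and $a_x := (1, x) \in \R^r$.
We identify the affine functions of $x$ with the linear forms $h$ on $\R^r$, by $x \mapsto h(a_x)$.
For $\zeta \in \R^r$, let
\[ w(dx) := e^{\zeta \cdot a_x} \Lambda(dx), \qquad y := \int a_x \, w(dx), \qquad H := \int a_x a_x^\top \, w(dx). \]
The map $\zeta \mapsto y$ has Jacobian matrix $H$.
It is an analytic diffeomorphism onto the open convex cone $\K := \{(t, tm) : t > 0, \ m \in \mathcal M\}$.
We take $y = (y_0, \dots, y_d) \in \K$ as the variable, and write $w_y$ for $w$.
Thus $w_y = y_0 P_\theta$, where $P_\theta$ has mean $(y_1, \dots, y_d)/y_0$.
If $B \subset \X$ has an affine indicator, we denote the corresponding linear form by $y \mapsto y(B)$.
Then $y(B) = w_y(B)$ on $\K$.

The matrix $G := H^{-1}$ is the Jacobian matrix of $y \mapsto \zeta$, and it is symmetric.
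Hence there is a function $S$ on $\K$ such that
\[ \nabla S = \zeta, \qquad \nabla^2 S = G. \]
The matrix $G$ is homogeneous of degree $-1$, and
\begin{equation}\label{leverage}
a_x^\top G a_x = \frac{1 + (x-m)^\top \Sigma^{-1} (x-m)}{y_0}.
\end{equation}

\begin{Lem}\label{linear}
Assume that $(x-m)^\top \Sigma^{-1} (x-m)$ is affine on $\X$ for every $\theta$ in a non-empty open set.
Then $\X$ is bounded, and, with $\Phi := \log\det H$ and $\partial_x := a_x \cdot \nabla_y$,
\begin{equation}\label{system}
\partial_x^2 S = \partial_x \Phi \quad \textup{on } \K, \qquad x \in \X.
\end{equation}
\end{Lem}

\begin{proof}
The set $\X$ lies on an ellipsoid, so it is bounded.
By \eqref{leverage}, for every $y$ in a non-empty open subset of $\K$, there is $\beta \in \R^r$ such that $a_x^\top G a_x = \beta \cdot a_x$ on $\X$.
We multiply this by $a_x$ and integrate with respect to $w_y$.
This gives
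\[ H\beta = \int a_x \tr\left(H^{-1} a_x a_x^\top\right) w_y(dx) = \nabla_\zeta \log\det H = H \nabla_y \Phi. \]
Hence $\beta = \nabla_y \Phi$, and \eqref{system} holds on an open set.
By analyticity, it holds on $\K$.
\end{proof}

\begin{Lem}\label{solve}
Assume \eqref{system}.
Then $\X$ is finite.
There are a collection $\B$ of non-empty subsets of $\X$ with affine indicators, and real numbers $k_B$, such that
\begin{equation}\label{ridge}
a_x^\top G(y) a_{x'} = \sum_{B \in \B} k_B \frac{1_B(x) 1_B(x')}{y(B)}, \qquad x, x' \in \X, \ y \in \K.
\end{equation}
\end{Lem}

\begin{proof}
Eliminating $\Phi$ from \eqref{system}, we obtain
\begin{equation}\label{third}
\partial_x^2 \partial_{x'} S = \partial_x \partial_{x'}^2 S, \qquad x, x' \in \X.
\end{equation}
Choose $x_1, \dots, x_r \in \X$ such that $a_{x_1}, \dots, a_{x_r}$ is a basis of $\R^r$.
By \eqref{third}, a derivative $\partial_{x_{j_1}} \cdots \partial_{x_{j_N}} S$ depends only on its order $N$ and on the set $L = \{j_1, \dots, j_N\}$.
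Indeed, \eqref{third} moves one unit of multiplicity from a repeated index to any other index which is present.

For a non-empty $J \subset \{1, \dots, r\}$, let $h_J$ be the linear form with $h_J(a_{x_j}) = 1$ for $j \in J$ and $h_J(a_{x_j}) = 0$ otherwise.
The entry of the tensor $h_J^{\otimes N}$ at $(j_1, \dots, j_N)$ is $1$ if $L \subset J$, and $0$ otherwise.
This inclusion matrix is triangular and invertible.
If $N \ge r$, then every non-empty $L$ occurs.
So the tensors $h_J^{\otimes N}$ form a basis of the tensors whose entries depend only on $L$.
Hence there are unique smooth functions $\gamma_{N,J}$ on $\K$ such that
\[ \nabla^N S = \sum_J \gamma_{N,J} \, h_J^{\otimes N}, \qquad N \ge r. \]
We differentiate this for $N = r$ and compare it with the case $N = r+1$.
By linear independence, $d\gamma_{r,J} = \gamma_{r+1,J} \, h_J$.
Since $\K$ is convex, $\gamma_{r,J}$ is a smooth function of $h_J(y)$ alone.

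This function is positively homogeneous of degree $1 - r < 0$.
If $h_J$ has a zero in $\K$, then the function is defined and bounded near $0$, so it vanishes identically.
Otherwise it is a constant multiple of $h_J(y)^{1-r}$.
Hence there are constants $k_J$, which are zero in the first case, such that
\[ G(y) - \sum_J k_J \frac{h_J \otimes h_J}{h_J(y)} \]
has vanishing derivatives of order $r - 2$.
This difference is a polynomial, and it is homogeneous of degree $-1$.
So it is zero.

Now \eqref{system} reads $\partial_x \Phi = \sum_J k_J h_J(a_x)^2 / h_J(y)$.
For $x = x_1, \dots, x_r$, we have $h_J(a_x)^2 = h_J(a_x)$.
Hence $d\Phi = \sum_J k_J h_J / h_J(y)$, and so
\[ \sum_J k_J \frac{h_J(a_x)^2 - h_J(a_x)}{h_J(y)} = 0, \qquad x \in \X, \ y \in \K. \]
The forms $h_J$ are pairwise non-proportional, so their reciprocals are linearly independent.
Therefore, whenever $k_J \ne 0$, the function $x \mapsto h_J(a_x)$ is the indicator of a non-empty subset $B$ of $\X$.
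This proves \eqref{ridge}.
Since $G$ is nonsingular, these forms span the dual of $\R^r$.
Thus a point of $\X$ is determined by finitely many values in $\{0, 1\}$, and $\X$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{quadric} with $V = \Sigma^{-1}$, Lemma \ref{linear} and \eqref{leverage}, (a) implies (b).
If $\X$ is finite, then the MLE of $m$ is $\overline X_n$, which is efficient.
So (d) implies (a).

Assume (b).
Lemmas \ref{linear} and \ref{solve} apply.
Since $G$ is the Jacobian matrix of $\zeta$, integration of \eqref{ridge} gives constants $\lambda_x > 0$ such that
\[ w_y(\{x\}) = \lambda_x \prod_{B \ni x} y(B)^{k_B}, \qquad y \in \K, \]
where products are taken over $B \in \B$.
The left hand side is homogeneous of degree $1$, so $\sum_B k_B 1_B = 1$.
Let $y \to a_x$.
The right hand side tends to $\lambda_x$.
Every limit point of $w_y$ is a probability measure on $\X$ with mean $x$.
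Since $\X$ lies on an ellipsoid, it is the point mass at $x$.
Hence $\lambda_x = 1$, and
\begin{equation}\label{hom}
w_y(\{x\}) = \prod_{B \ni x} y(B)^{k_B}.
\end{equation}

Fix $B_0 \in \B$.
Summing \eqref{hom} over $B_0$, we have
\[ \sum_{x \in B_0} \prod_{B \ni x} y(B)^{k_B} = y(B_0). \]
We restrict this to a generic line through a point of $\K$.
The forms $y(B)$, $B \in \B$, vanish at distinct points of that line.
We continue the identity analytically along a loop in the complexified line which winds once around the zero of $y(B_0)$ and around no other zero.
The left hand side is multiplied by $\exp(2\pi i k_{B_0})$, and the right hand side is unchanged.
Hence $k_{B_0}$ is an integer.
This proves (c).

Assume (c).
We add $\X$ to $\B$ with exponent $0$ if it is absent.
By homogeneity, \eqref{hom} holds on $\K$.
Since $w_y(\{x\}) \le y(B)$ for $x \in B$, the measure $w_y$ extends continuously to $\overline{\K}$.
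The extension is given by \eqref{hom}, read as $0$ if some $y(B)$ with $B \ni x$ vanishes.
It still satisfies $\sum_x w_y(\{x\}) a_x = y$.
Thus the fit of the MLE is $w_y/n$ with $y = \sum_j a_{X_j}$.
This is \eqref{closed}.

If $y \in \overline{\K}$ and $y(B) > 0$ for every $B \in \B$, then $w_y$ charges every point of $\X$, so $y \in \K$.
Hence $\K$ is open and relatively closed in the convex set $\{y : y(B) > 0 \textup{ for every } B \in \B\}$, and the two sets coincide.
In particular,
\[ \Gamma := \{ y \in \R^r : y(B) \textup{ is a non-negative integer for every } B \in \B \} \subset \overline{\K}. \]
Let
\[ Z(y) := \prod_{B \in \B} \left( y(B)! \right)^{-k_B} \quad \textup{for } y \in \Gamma, \qquad Z(y) := 0 \quad \textup{for } y \notin \Gamma. \]
For $y \in \Gamma$, we have $y - a_x \in \Gamma$ if and only if $y(B) \ge 1$ for every $B \ni x$.
Hence, by \eqref{hom},
\begin{equation}\label{recursion}
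Z(y - a_x) = w_y(\{x\}) Z(y), \qquad y \in \Gamma, \ x \in \X.
\end{equation}
Summing over $x$, we obtain $\sum_x Z(y - a_x) = y_0 Z(y)$ on $\Gamma$.
The only point of $\Gamma$ with $y_0 = 0$ is the origin, where $Z = 1$.
Every sum of vectors $a_x$ lies in $\Gamma$.
By induction on $n$, it follows that for $y_0 = n$, the number of sequences $(x_1, \dots, x_n) \in \X^n$ with $\sum_j a_{x_j} = y$ is $n! Z(y)$.

By \eqref{product}, $\log P_\theta(\{x\})$ is affine on $\X$.
So all these sequences have the same probability.
By \eqref{recursion},
\[ P_\theta\left( X_1 = x \,\Big|\, \sum_{j=1}^n a_{X_j} = y \right) = \frac{(n-1)! \, Z(y - a_x)}{n! \, Z(y)} = \frac{w_y(\{x\})}{n} = \hat P_n(\{x\}). \]
Taking expectations, we obtain (d).
\end{proof}

\subsection{Proof of the assertion in Section 5}

\begin{proof}[Proof of Theorem \ref{tables}]
Since $\{0, 1\}^d$ lies on a sphere, (i) follows from Theorem \ref{ellipsoid}.

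In a decomposable model, $p(x)$ is the product of its margins on the maximal cliques, divided by the product of its margins on the separators, counted with multiplicity \cite{Lauritzen}.
If empty separators are included, there is one more clique than there are separators.
This is condition (c) of Theorem \ref{main}.

Assume that (c) holds and that the model is not decomposable.
The following argument is a variant of that in \cite{GMS}.
Either $\Delta$ is not the collection of the complete subsets of its graph, or this graph is not chordal.
So there is a set $W$ of $l$ variables on which $\Delta$ induces either all proper subsets, with $l \ge 3$, or a chordless cycle, with $l \ge 4$.
We fix the variables outside $W$ and restrict those in $W$ to two levels.
Every distribution of the resulting binary model is a limit of distributions of the original model.
So it satisfies \eqref{product} on its support.
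In particular, its probabilities are given by fixed rational functions of its margins.

In the first case, let $\epsilon(x) = \pm 1$ be the parity of $x \in \{0, 1\}^W$.
A positive vector $p$ is proportional to a member of the model if and only if $\sum_x \epsilon(x) \log p(x) = 0$.
Adding a multiple of $\epsilon$ does not change the margins.
For each positive vector $u$, the intermediate value theorem gives $t(u)$ such that $u + t(u)\epsilon$ is positive and $t(u)$ is a root of
\[ R(u, t) := \prod_{\epsilon(x) = 1} (u_x + t) - \prod_{\epsilon(x) = -1} (u_x - t). \]
By \eqref{hom}, $t(u)$ is a rational function of $u$.
However, in the coordinates $(u + t\epsilon, t)$, $R$ is a difference of two products of distinct variables, so it is irreducible.
Its degree in $t$ is $2^{l-1} - 1 \ge 3$.
By Gauss's lemma, it has no root in $\R(u)$.
This is a contradiction.

In the second case, let $2j(x)$ be the number of edges of the cycle whose two ends have different values.
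For $z > 0$, let $p_z(x)$ be proportional to $z^{j(x)}$.
By symmetry, the margins of $p_z$ are affine functions of
\[ g(z) := E_{p_z}[j] = \frac{z D'(z)}{D(z)}, \qquad D(z) := \frac{(1 + \sqrt z)^l + (1 - \sqrt z)^l}{2}. \]
The polynomial $D$ has the $\lfloor l/2 \rfloor$ distinct non-zero roots $-\tan^2((2k-1)\pi/(2l))$, $1 \le k \le \lfloor l/2 \rfloor$.
So the rational function $g$ has degree at least two.
On the other hand, $z$ is a ratio of two probabilities under $p_z$.
Hence $z$ is a rational function of $g(z)$, which forces $g$ to have degree one.
This contradiction completes the proof.
\end{proof}

\end{document}
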